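\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\poly}{\operatorname{poly}}

\title{Stochastic Principal-Agent Problems:\\ A Short Proof without Value Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the stochastic principal-agent model of Gan, Majumdar, Mandal, and Radanovic. Their main theorem states that, under hindsight observability, a history-dependent policy that is $\epsilon$-optimal and exactly incentive compatible can be computed in time polynomial in the size of the model and $1/\epsilon$. Their proof characterizes the planar sets of value vectors that the principal can induce, and approximates these sets by polygons.

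We give a proof that uses no value sets and no geometric approximation. Once deviations are answered by a fixed minimax threat, paying a compliant agent more can only strengthen his incentives. It is therefore enough to store one number for each rounded payoff of the principal: the most she can give the agent while securing that payoff. Each number is the value of an explicit linear program, and correctness follows by backward induction. The same monotonicity gives the $\widetilde{\mathcal{O}}(T^{2/3})$ regret bound for unknown transitions, with no separate planner for approximate incentive compatibility.
\end{abstract}

\section{Introduction}

A principal who deals with the same agent over many periods can pay for his cooperation today by the way she treats him tomorrow. Her best commitment then depends on the history of play. Since the number of histories is exponential in the horizon, it is not obvious that a good commitment can be computed, or even described, efficiently.

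\citet{GMMR} studied this question in a model where two far-sighted players make private observations, communicate, and act in a Markov environment. The model covers sequential persuasion, sequential mechanism design, and stochastic games with a committing coordinator. They proved that near-optimal commitment is tractable when each step is revealed to both players after it ends. The delicate part of their theorem is that the policy is \emph{exactly} incentive compatible (IC), although it is computed from discretized values. In this paper, we give a simpler proof of that theorem.

\subsection{Our Results}

Our main result is a self-contained proof of Theorem~6 of \citet{GMMR}, which appears here as Theorem~\ref{thm:main} with the same assumptions and guarantees.

The original proof secures exact IC by \emph{reproducing} the agent's continuation value, whatever it may be. This requires the whole set of inducible value vectors. The proof shows that the set depends only on the last state and action, characterizes it by a quadratic system, and linearizes the system through half-space representations. It then approximates a projection of the resulting polytope by slices and extreme points, bounds the error by a case analysis, and computes a convex hull to return to half-space form.

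We only need to \emph{dominate} the agent's continuation value. Every deviation is detected, so it can be answered by a minimax threat computed in advance. The values that follow compliance then occur only on the larger side of the incentive constraints, and the highest one is always the best choice. This replaces all the steps above by a table of numbers, as in the approximation scheme for knapsack. The error analysis consists of rounding one number down per time step. The complete proof is in Appendix~\ref{app:main}. It includes the revelation argument, and its only external tool is linear programming.

As an application, we also reprove the learning theorem of \citet{GMMR} by running the same dynamic program on an optimistic model (Theorem~\ref{thm:learning}). This dispenses with their three-dimensional value sets and with their use of a reward-free exploration theorem. The proof of the main theorem does not depend on this part.

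\subsection{Related Work}

The ingredients of our proof are known. What we add is the observation that, put together, they solve the full model with simultaneous moves and private information on both sides. Promised utility as a state variable goes back at least to \citet{SS87}, harshest punishments to \citet{Abreu88}, the minimax recursion to \citet{Shapley53}, and the revelation argument for reports and actions to \citet{Myerson82}. Indexing a table by a rounded objective is the knapsack method of \citet{IK75}, which \citet{McMahan24} applied to constrained MDPs.

The closest precedent for our table is due to \citet[Section~5]{BBHMS17}. For turn-based games on explicit trees, they index by the leader's discretized utility and store the follower's utility exactly. They also use minimax threats for correlated commitment. \citet{ZCC23} combine such threats with a search along Pareto frontiers to solve turn-based stochastic games exactly. Neither result covers the present model.

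For persuasion in MDPs, \citet{BCMM23} use a fixed punishment and a table of numbers, and our obedience constraint has the same form as theirs. Their table is oriented the other way: it is indexed by the rounded promise to the \emph{agent}, and it yields approximate IC. Discretizing the principal's value in order to keep IC exact is a choice we share with \citet{GMMR}, as is the division into a backward and a forward pass. The value-set method was extended to several agents and infinite horizons by \citet{GM25}, with approximate IC. We know of no proof of the full theorem other than the one through value sets.

Our learning algorithm follows the explore-or-exploit principle of \citet{KS02} and uses a fictitious rewarding state, as in R-max \citep{BT02}. Its exploration phase maximizes a bound on the estimation error, as in \citet{KMDJLV21}. Here the fictitious state rewards only an agent who has complied.

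\section{Preliminaries}
\label{sec:prelim}

We recall the model in lighter notation. A principal ($\sfP$) and an agent ($\sfA$) play for $H$ steps. There are finite sets of states $S$, joint actions $A=A^\sfP\times A^\sfA$, and joint observations $\Omega=\Omega^\sfP\times\Omega^\sfA$. We write $(a,b)\in A$ and $(x,y)\in\Omega$, with the principal's component first. Elements of $O=S\times A$ are called \emph{outcomes}. The rewards are $r_h^\sfP,r_h^\sfA:O\to[0,1]$, and they vanish for $h=H$.

Let $o$ be the outcome of step $h-1$, with $o=\varnothing$ if $h=1$. Step $h$ runs as follows.
\begin{enumerate}
\item \textbf{Observation:} A triple $(s,x,y)$ is drawn from $p_{h-1}(\cdot\mid o)$. The principal sees $x$ and the agent sees $y$.
\item \textbf{Communication:} The agent reports some $\tilde y\in\Omega^\sfA$. The principal draws $(a,b)$ and recommends $b$ to him.
\item \textbf{Action:} The principal plays $a$ and the agent plays some $\tilde b\in A^\sfA$.
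\item \textbf{Rewards:} The outcome is $o'=(s,a,\tilde b)$, and player $i$ receives $r_h^i(o')$.
\end{enumerate}
The agent \emph{complies} in this step if $\tilde y=y$ and $\tilde b=b$. Otherwise he \emph{deviates}.

\subsection{Hindsight Observability}

When a step ends, both players learn its \emph{record} $\tau=(s,x,y,\tilde y,a,b,\tilde b)$. In particular, the principal learns whether the agent complied. A \emph{history} is a sequence of records, and $\Sigma_h$ is the set of histories of length $h$. A history \emph{ends in} the outcome of its last record, and the empty history ends in $\varnothing$.

\subsection{History-dependent Policy}

\paragraph{Principal's Policy}
A \emph{one-step policy} $\bar\pi$ gives probabilities $\bar\pi(a,b\mid x,\tilde y)$. A \emph{policy} $\pi$ assigns a one-step policy $\pi(\cdot\mid\sigma;\cdot)$ to each history $\sigma$.

\paragraph{Agent's Response}
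A \emph{one-step response} chooses $\tilde y$ as a function of $y$, and $\tilde b$ as a function of $(y,b)$. A \emph{deviation plan} $\rho$ assigns a one-step response to each history. The plan that always complies is denoted by $\perp$.

For $\sigma\in\Sigma_{h-1}$, let $V_h^{i,\pi,\rho}(\sigma)$ be the expected reward of player $i$ from step $h$ onward, and let $B_h^\pi(\sigma)=\max_\rho V_h^{\sfA,\pi,\rho}(\sigma)$. A plan attaining this maximum is \emph{optimal at $\sigma$}. The agent sees every record, so his Bellman equation is
\begin{equation}
\label{eq:bellman}
B_h^\pi(\sigma)=\max_{\text{one-step responses}}\ \E\big[r_h^\sfA(o')+B_{h+1}^\pi(\sigma;\tau)\big],
\qquad B_H^\pi=0.
\end{equation}
As usual, a plan that is optimal at $\sigma$ attains the maximum in \eqref{eq:bellman}, and it is optimal at $(\sigma;\tau)$ for every $\tau$ that it produces with positive probability.

\begin{definition}[IC and $\epsilon$-optimal policies]
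Let $V^*$ be the supremum of $V_1^{\sfP,\pi,\rho}(\varnothing)$ over all policies $\pi$ and all plans $\rho$ that are optimal at $\varnothing$ against $\pi$. A policy $\pi$ is \emph{IC} if $\perp$ is optimal at $\varnothing$. An IC policy is \emph{$\epsilon$-optimal} if $V_1^{\sfP,\pi,\perp}(\varnothing)\ge V^*-\epsilon$.
\end{definition}

\paragraph{Running Time}
We count time as the original proof does. Arithmetic is exact, and a linear program (LP) with polynomially many variables and constraints is charged polynomial time. Appendix~\ref{app:bits} shows that some convention of this kind is necessary for the theorem itself, and says what holds when bits are counted.

\section{Computing an Optimal Policy}
\label{sec:computing}

We first settle what happens after a deviation, and then optimize what happens after compliance. Both are computed backward from step $H$. Whenever the step $h$ and the previous outcome $o$ are fixed, we write $p$ for $p_{h-1}(\cdot\mid o)$.

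\subsection{Computing Threats and Offers}

\paragraph{Threats}
Let $m_H=0$. Given $m_{h+1}$ and a one-step policy $\bar\pi$, define
\begin{align}
D(y,\tilde y,b)&=\max_{\tilde b}\sum_{s,x,a}p(s,x,y)\,\bar\pi(a,b\mid x,\tilde y)\,\big(r_h^\sfA(s,a,\tilde b)+m_{h+1}(s,a,\tilde b)\big),
\label{eq:D}\\
m_h(o)&=\min_{\bar\pi}\ \sum_y\max_{\tilde y}\sum_b D(y,\tilde y,b).
\label{eq:m}
\end{align}
Thus $D(y,\tilde y,b)$ is the most the agent can collect on the event that he sees $y$ and is recommended $b$, if he reports $\tilde y$ and is held to $m_{h+1}$ afterward. The \emph{threat policy} plays a minimizer of \eqref{eq:m} at each $(h,o)$.

\begin{lemma}[Threats]
\label{lem:threat}
If $\sigma\in\Sigma_{h-1}$ ends in $o$, then $B_h^\pi(\sigma)\ge m_h(o)$ for every policy $\pi$. Equality holds if $\pi$ follows the threat policy from $\sigma$ onward.
\end{lemma}

\paragraph{Offers}
Let $\delta=\epsilon/H$, and let $G$ be the set of multiples of $\delta$ in $[0,H]$. Its elements are \emph{targets} for the principal's payoff. We compute a set $G_h(o)\subseteq G$ of feasible targets and, for each $t\in G_h(o)$, a payoff $F_h(o,t)$ for the agent. We start from $G_H(o)=\{0\}$ and $F_H(o,0)=0$.

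For $h<H$, an \emph{offer} at $(h,o)$ is a one-step policy $\bar\pi$ together with a lottery over the next target. Formally, it consists of numbers $z(s,x,y,a,b,t')\ge0$, where $t'\in G_{h+1}(s,a,b)$, such that
\begin{equation}
\label{eq:marginal}
\sum_{t'}z(s,x,y,a,b,t')=\bar\pi(a,b\mid x,y)\qquad\text{for all }s,x,y,a,b.
\end{equation}
We denote the offer by $z$, since $z$ determines $\bar\pi$. The payoffs it promises under compliance are linear in $z$:
\begin{align*}
C(y,b)&=\sum_{s,x,a,t'}p(s,x,y)\,z(s,x,y,a,b,t')\,\big(r_h^\sfA(s,a,b)+F_{h+1}((s,a,b),t')\big),\\
u^\sfA(z)&=\sum_{y,b}C(y,b),\\
u^\sfP(z)&=\sum_{s,x,y,a,b,t'}p(s,x,y)\,z(s,x,y,a,b,t')\,\big(r_h^\sfP(s,a,b)+t'\big).
\end{align*}
The offer is \emph{stable} if neither disobeying nor lying pays against the threat:
\begin{align}
C(y,b)&\ge D(y,y,b)&&\text{for all }y,b,
\label{eq:obey}\\
\sum_b C(y,b)&\ge\sum_b D(y,\tilde y,b)&&\text{for all }y,\tilde y.
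\label{eq:honest}
\end{align}
The entries of $F_{h+1}$ appear only on the left, with nonnegative coefficients. Larger entries therefore make more offers stable, and we keep the largest:
\begin{equation}
\label{eq:F}
F_h(o,t)=\max\big\{u^\sfA(z):\ z\text{ is a stable offer at }(h,o),\ u^\sfP(z)\ge t\big\}.
\end{equation}
Each $D$ is a maximum of $|A^\sfA|$ linear functions. Hence the stable offers form a compact convex set, and \eqref{eq:m} and \eqref{eq:F} are LPs, which are written out in Appendix~\ref{app:lp}. Figure~\ref{fig:backward} gives the resulting procedure.

\begin{figure}[ht]
\begin{framed}
For $h=H-1,\dots,1$ and each previous outcome $o$:
\begin{enumerate}
\item Solve \eqref{eq:m}. Store $m_h(o)$ and a minimizer.
\item Solve \eqref{eq:F} for each $t\in G$. If it is feasible, put $t$ in $G_h(o)$, and store $F_h(o,t)$ and a maximizer $z_{h,o,t}$.
\end{enumerate}
\end{framed}
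\caption{The backward pass.}
\label{fig:backward}
\end{figure}

The table dominates everything the principal can achieve against a best-responding agent, up to the rounding of her own payoff. The reason is that the joint distribution of the actions actually played and the rounded continuation payoff is itself a stable offer.

\begin{lemma}[Domination]
\label{lem:dominate}
Let $\sigma\in\Sigma_{h-1}$ end in $o$, let $\pi$ be any policy, and let $\rho$ be optimal at $\sigma$. Then some $t\in G_h(o)$ satisfies
\[
t\ge V_h^{\sfP,\pi,\rho}(\sigma)-(H-h)\delta
\qquad\text{and}\qquad
F_h(o,t)\ge B_h^\pi(\sigma).
\]
In particular, $G_h(o)$ is nonempty.
\end{lemma}

\subsection{Forward Computation of the Policy}

The principal holds an offer for as long as the agent complies. A policy must be a function of the history, so she does not draw the next target from its lottery. She averages the corresponding stored offers, as shown in Figure~\ref{fig:forward}. By convexity, every offer she holds is stable. At step $H$, where play is irrelevant, $z_{H,o,0}$ denotes a fixed one-step policy with $u^\sfP=u^\sfA=0$.

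\begin{figure}[ht]
\begin{framed}
Input: a history $\sigma\in\Sigma_{h-1}$.
\begin{enumerate}
\item Let $t_1=\max G_1(\varnothing)$ and $z\leftarrow z_{1,\varnothing,t_1}$. Below, $\bar\pi$ is the one-step policy of the current offer $z$.
\item For $\ell=1,\dots,h-1$, read the $\ell$-th record $(s,x,y,\tilde y,a,b,\tilde b)$ of $\sigma$.
\begin{itemize}
\item If the agent deviated, or if $\bar\pi(a,b\mid x,y)=0$, stop and output the one-step policy that the threat policy uses at $\sigma$.
\item Otherwise, let $\lambda(t')=z(s,x,y,a,b,t')/\bar\pi(a,b\mid x,y)$, and set
\[
z\leftarrow\sum_{t'}\lambda(t')\,z_{\ell+1,(s,a,b),t'}.
\]
\end{itemize}
\item Output $\pi(\cdot\mid\sigma;\cdot)=\bar\pi$.
\end{enumerate}
\end{framed}
\caption{The forward pass, which defines the policy $\pi$.}
\label{fig:forward}
\end{figure}

\begin{lemma}[Delivery]
\label{lem:deliver}
If the policy $\pi$ of Figure~\ref{fig:forward} holds the offer $z$ after $\sigma\in\Sigma_{h-1}$, then
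\[
V_h^{\sfP,\pi,\perp}(\sigma)\ge u^\sfP(z)
\qquad\text{and}\qquad
V_h^{\sfA,\pi,\perp}(\sigma)=B_h^\pi(\sigma)=u^\sfA(z).
\]
\end{lemma}

Applying the last two lemmas at the empty history gives the main theorem.

\begin{theorem}[\citealp{GMMR}, Theorem~6]
\label{thm:main}
For every $\epsilon>0$, some IC and $\epsilon$-optimal policy $\pi$ can be evaluated in polynomial time: on any input $(\sigma;x,\tilde y)$, computing $\pi(\cdot\mid\sigma;x,\tilde y)$ takes time $\poly(|S|\cdot|A|\cdot|\Omega|,H,1/\epsilon)$.
\end{theorem}

\section{Learning to Commit}
\label{sec:learning}

Suppose now that the transitions of the model $\calM$ are unknown and that it is played for $T$ episodes. As in \citet{GMMR}, the principal commits to a policy $\pi_k$ in episode $k$, the agent complies, and the regrets are
\[
\mathrm{Reg}^\sfP=\sum_{k=1}^T\big(V^*-V_1^{\sfP,\pi_k,\perp}(\varnothing)\big),
\qquad
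\mathrm{Reg}^\sfA=\sum_{k=1}^T\big(B_1^{\pi_k}(\varnothing)-V_1^{\sfA,\pi_k,\perp}(\varnothing)\big).
\]
The difficulty is that $V^*$ is discontinuous in the transitions, so the empirical model may have no good IC policy. The original proof responds by optimizing over approximately IC policies. We keep the planner of Section~\ref{sec:computing} and resolve all uncertainty in favor of compliance.

\subsection{Learning Algorithm}

\paragraph{An Optimistic Model}
Suppose that for each $h<H$ and each $o$ we have entrywise bounds $0\le\underline p\le p\le\overline p$. Let $Z=\sum_{s,x,y}\overline p(s,x,y)\ge1$. The model $\calM^+$ has one new state $\star$, and its transitions at $(h,o)$ are
\[
p^+(s,x,y)=\frac{\underline p(s,x,y)}{Z},
\qquad
p^+(\star,x,y)=\frac{\sum_s(\overline p-\underline p)(s,x,y)}{Z}.
\]
If $\star$ is drawn at step $h$, the players finish that step with zero rewards and the game ends. Each is then paid $H-h$ if the agent has never deviated, and $0$ otherwise. The two models have the same policies and deviation plans.

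We run Figures~\ref{fig:backward} and~\ref{fig:forward} on $\calM^+$, entering the final payments as boundary values. For $o'=(\star,a,b)$, these are
\begin{equation}
\label{eq:boundary}
m^+_{h+1}(o')=0,\qquad G^+_{h+1}(o')=\{H-h\},\qquad F^+_{h+1}(o',H-h)=H-h.
\end{equation}
Call the resulting policy $\pi^+$.

\begin{lemma}[Optimism]
\label{lem:optimism}
In $\calM^+$, the policy $\pi^+$ is IC and gives the principal at least $V^*-\epsilon$, where $V^*$ is the optimal value of $\calM$.
\end{lemma}

\paragraph{Exploration}
Let $\gamma_h(o)=\sum_{x,y}p^+(\star,x,y)$. Define $\kappa_H=0$ and
\begin{equation}
\label{eq:kappa}
\kappa_h(o)=\gamma_h(o)+\sum_{x,y}\max_{a,b}\sum_{s\in S}p^+(s,x,y)\,\kappa_{h+1}(s,a,b).
\end{equation}
Given the history and $(x,y)$, the actions played are independent of the state. So $\kappa=\kappa_1(\varnothing)$ is the largest probability with which any pair $(\pi,\rho)$ reaches $\star$. With a compliant agent, it is attained by the \emph{exploring policy}, which selects the maximizers in \eqref{eq:kappa}.

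The bounds come from the data. Let $N=|S||\Omega|$ and $L=\ln(4H|O|NT/q)$, where $q\in(0,1)$ is the allowed failure probability. If $(h,o)$ has been visited $n\ge1$ times, with empirical distribution $\widehat p$, take
\[
\underline p=\max\big\{0,\sqrt{\widehat p}-\sqrt{L/n}\big\}^2,
\qquad
\overline p=\big(\sqrt{\widehat p}+\sqrt{L/n}\big)^2.
\]
If $n=0$, take $\underline p=0$ and $\overline p=1$. With $\eta=(H^2N|O|/T)^{1/3}$, the algorithm is the following.

\begin{framed}
\begin{enumerate}
\item While $\kappa>\eta$, play the exploring policy for one episode and update $\calM^+$.
\item Compute $\pi^+$ with $\epsilon=\eta$, and play it in every episode that is left.
\end{enumerate}
\end{framed}

\begin{theorem}
\label{thm:learning}
With probability at least $1-q$, both regrets are $\mathcal{O}\big(L\,(H^5|S|^2|A||\Omega|)^{1/3}\,T^{2/3}\big)$. The algorithm runs in time $\poly(|S|\cdot|A|\cdot|\Omega|,H,T)$.
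\end{theorem}

This implies the bound of \citet{GMMR}, which has $|A|^3|\Omega|^2$ in place of $|A||\Omega|$.

\section{Conclusion}

With one agent and hindsight observability, a minimax threat makes the incentive constraints monotone in the agent's continuation payoff. This reduces the computation of an exactly IC policy to a table of LP values, and it lets the same table serve for learning. The argument relies on there being a single payoff to maximize, so it does not settle exact IC for several agents. It also leaves open whether the dependence on $1/\epsilon$ can be made polylogarithmic.

\appendix

\section{Omitted Proofs}

\subsection{Omitted Proofs in Section~\ref{sec:computing}}
\label{app:main}

Each lemma is proved by backward induction on $h$. At $h=H$ all the quantities involved are zero, so we give only the step for $h<H$.

\begin{proof}[Proof of Lemma~\ref{lem:threat} (Threats)]
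Substitute $B_{h+1}^\pi(\sigma;\tau)\ge m_{h+1}(o')$ into \eqref{eq:bellman}. With $\bar\pi=\pi(\cdot\mid\sigma;\cdot)$, this gives
\[
B_h^\pi(\sigma)\ge\sum_y\max_{\tilde y}\sum_bD(y,\tilde y,b)\ge m_h(o).
\]
For the threat policy, the first inequality is tight by induction and the second by definition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dominate} (Domination)]
For each record $\tau$, choose a plan that is optimal at $(\sigma;\tau)$, taking $\rho$ itself if $\tau$ has positive probability under $(\pi,\rho)$. Let $t_\tau$ be the target that the inductive hypothesis gives for this plan.

For each $(s,x,y)$, play step $h$ of $(\pi,\rho)$ after $\sigma$, starting from that triple. Let $z(s,x,y,a,b,t')$ be the probability that the actions \emph{played} are $(a,b)$ and that $t_\tau=t'$. Neither player sees $s$, so the sum over $t'$ does not depend on $s$. Thus \eqref{eq:marginal} defines a one-step policy $\bar\pi$, and $z$ is an offer. By the choice of $t_\tau$,
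\[
u^\sfP(z)=\E\big[r_h^\sfP(o')+t_\tau\big]\ge V_h^{\sfP,\pi,\rho}(\sigma)-(H-h-1)\delta.
\]

Since $\rho$ attains the maximum in \eqref{eq:bellman}, we can write $B_h^\pi(\sigma)=\sum_{y,b}C^\circ(y,b)$, where $C^\circ(y,b)$ is the part of that expectation on which the agent sees $y$ and plays $b$. From $F_{h+1}(o',t_\tau)\ge B_{h+1}^\pi(\sigma;\tau)$ we get $C\ge C^\circ$, and hence $u^\sfA(z)\ge B_h^\pi(\sigma)$.

To see that $z$ is stable, fix $y$ and consider two ways to alter the agent's response when he sees $y$.
\begin{itemize}
\item Fix $b$. He follows $\rho$, but whenever it would play $b$, he plays the maximizer in $D(y,y,b)$. This replaces the term $C^\circ(y,b)$ by at least $D(y,y,b)$.
\item Fix $\tilde y$. He reports and selects an action as $\rho$ does on seeing $\tilde y$. He then replaces the selected action $b$ by the maximizer in $D(y,\tilde y,b)$. This replaces $\sum_bC^\circ(y,b)$ by at least $\sum_bD(y,\tilde y,b)$.
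\end{itemize}
Both bounds hold for the same reason. Given $(s,x,y)$, the pair of actions before the replacement has distribution $\bar\pi(\cdot\mid x,\tilde y)$, with $\tilde y=y$ in the first case, and $B_{h+1}^\pi\ge m_{h+1}$ by Lemma~\ref{lem:threat}. Neither alteration can increase the expectation in \eqref{eq:bellman}. So \eqref{eq:obey} and \eqref{eq:honest} hold for $C^\circ$, and therefore for $C$.

Finally, round $u^\sfP(z)\in[0,H-h]$ down to a target $t\in G$. The offer $z$ is feasible in \eqref{eq:F} for this $t$, which gives both inequalities of the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deliver} (Delivery)]
If the agent complies at step $h$ and the outcome is $o'$, the next offer is $z'=\sum_{t'}\lambda(t')z_{h+1,o',t'}$. By linearity,
\[
u^\sfP(z')\ge\sum_{t'}\lambda(t')\,t',
\qquad
u^\sfA(z')=\sum_{t'}\lambda(t')\,F_{h+1}(o',t').
\]
Apply the inductive hypothesis to $z'$ and take expectations, using $\bar\pi\cdot\lambda=z$. This gives $V_h^{\sfP,\pi,\perp}(\sigma)\ge u^\sfP(z)$ and $V_h^{\sfA,\pi,\perp}(\sigma)=u^\sfA(z)$. It also shows that reporting $y$ truthfully and obeying $b$ contributes exactly $C(y,b)$ to the expectation in \eqref{eq:bellman}.

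After a deviation, $B_{h+1}^\pi(\sigma;\tau)=m_{h+1}(o')$ by Lemma~\ref{lem:threat}. Hence reporting $y$ truthfully and disobeying $b$ contributes at most $D(y,y,b)\le C(y,b)$. Reporting $\tilde y\ne y$ on seeing $y$ contributes in total at most $\sum_bD(y,\tilde y,b)\le\sum_bC(y,b)$. So no one-step response earns more than compliance, and $B_h^\pi(\sigma)=u^\sfA(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:dominate} at the empty history gives $t_1\ge V^*-\epsilon$. By Lemma~\ref{lem:deliver}, the policy of Figure~\ref{fig:forward} is IC and gives the principal at least $t_1$. The backward pass solves at most $H|O|(|G|+1)$ LPs of polynomial dimension, where $|G|\le H^2/\epsilon+1$. The forward pass takes at most $H$ averages of stored solutions.
\end{proof}

\subsection{Omitted Proofs in Section~\ref{sec:learning}}

\begin{proof}[Proof of Lemma~\ref{lem:optimism} (Optimism)]
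The values \eqref{eq:boundary} are exactly what $\star$ pays after a deviation and after compliance. With them as additional base cases, the inductions above show that the threat holds an agent who has deviated to $m^+$, and that Lemma~\ref{lem:deliver} holds in $\calM^+$. So $\pi^+$ is IC in $\calM^+$ and gives the principal at least $\max G_1^+(\varnothing)$.

Since $\max G_1(\varnothing)\ge V^*-\epsilon$, it remains to compare the two backward passes. We show by backward induction that, for every previous outcome $o$ of $\calM$,
\[
m_h^+(o)\le m_h(o),\qquad G_h(o)\subseteq G_h^+(o),\qquad F_h^+(o,t)\ge F_h(o,t)\ \text{ for }t\in G_h(o).
\]
The case $h=H$ is trivial. For $h<H$, every one-step policy has $D^+\le ZD^+\le D$, because $\underline p\le p$, $m^+_{h+1}\le m_{h+1}$, and $\star$ contributes nothing. This gives the first claim.

Let $z$ be a stable offer in $\calM$. It becomes an offer in $\calM^+$ once we assign the target $H-h$ to $\star$. Consider a term $p\,z\,v$ of $C(y,b)$ or of $u^\sfP(z)$, where $v$ is the reward plus the continuation. Since $r_H=0$, we have $v\le H-h$. After multiplication by $Z$, the matching terms in $\calM^+$ amount to at least
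\[
z\big(\underline p\,v+(\overline p-\underline p)(H-h)\big)\ \ge\ z\big(p\,v+(\overline p-p)(H-h)\big).
\]
In particular, $ZC^+\ge C$. Together with $ZD^+\le D$, this shows that $z$ is stable in $\calM^+$. Summing over all terms gives, for each player $i$,
\[
Z\,u^{i,+}(z)\ge u^i(z)+(Z-1)(H-h)\ge Z\,u^i(z).
\]
Taking $z=z_{h,o,t}$ proves the other two claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
The frequency $\widehat p$ of an event of probability $p$ in $n$ independent trials satisfies $\Pr[\,|\sqrt{\widehat p}-\sqrt p|\ge c\,]\le2e^{-nc^2}$ \citep{Okamoto59}. A union bound over $h$, $o$, $(s,x,y)$, and $n\le T$ shows that, with probability at least $1-q/2$, we have $\underline p\le p\le\overline p$ throughout. We analyze the algorithm on this event.\footnote{Outside the event, $\pi^+$ is still defined, because some distribution always lies between $\underline p$ and $\overline p$.}

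\emph{Regret after exploration.}
Since $p^+\le p$ on $S\times\Omega$, the runs of any pair $(\pi,\rho)$ in the two models can be coupled so that they agree until $\star$ is drawn. Total payoffs lie in $[0,H]$, so each player's values in the two models differ by at most $H\kappa\le H\eta$. By Lemma~\ref{lem:optimism}, an episode of $\pi^+$ adds at most $\eta+H\eta$ to $\mathrm{Reg}^\sfP$ and at most $2H\eta$ to $\mathrm{Reg}^\sfA$.

\emph{Length of exploration.}
With $c=\sqrt{L/n}$, we have $\overline p-\underline p\le4c\sqrt{\widehat p}+c^2$. By the Cauchy--Schwarz inequality, $\gamma_h(o)\le\min\{1,4c\sqrt N+c^2N\}$. Including the case $n=0$, this yields
\[
\gamma_h(o)\le5\sqrt{NL/\max\{n,1\}}.
\]
Suppose that exploration lasts $K\le T$ episodes. For $k\le K$, let $X_k\in[0,H]$ be the sum of the current values $\gamma_h(o)$ over the pairs $(h,o)$ visited in episode $k$. Let $X_k=0$ for $k>K$. The coupling and a union bound over the steps give $\E[X_k\mid\text{past}]\ge\kappa>\eta$ for $k\le K$. On the other hand, if $n_h(o)$ denotes the final visit count, then
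\[
\sum_{k\le K}X_k\le15\sqrt{NL}\sum_{h,o}\sqrt{n_h(o)}\le15H\sqrt{N|O|LK}.
\]
By the Azuma--Hoeffding inequality, $\sum_{k\le j}(\E[X_k\mid\text{past}]-X_k)\le H\sqrt{jL}$ holds for all $j\le T$, except with probability $Te^{-2L}\le q/2$. When both events hold, $K\eta\le16H\sqrt{N|O|LK}$, and so
\[
K\le256\,LH^2N|O|/\eta^2=256\,L\eta T.
\]

An exploring episode adds at most $H$ to each regret. Both regrets are therefore at most $HK+2H\eta T\le258\,LH\eta T$, which is the stated bound. The running time follows from \eqref{eq:kappa} and the count in the proof of Theorem~\ref{thm:main}, since $1/\eta\le T^{1/3}$.
\end{proof}

\section{Complete Formulation of the Linear Programs}
\label{app:lp}

Program \eqref{eq:F} has variables $\bar\pi\ge0$, $z\ge0$, and $d(y,\tilde y,b)$. It maximizes $u^\sfA(z)$ subject to the following constraints, each imposed for all values of its free indices.
\begin{enumerate}
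\item The one-step policy is normalized: $\sum_{a,b}\bar\pi(a,b\mid x,y)=1$.
\item The variables $d$ bound $D$ from above:
\[
d(y,\tilde y,b)\ge\sum_{s,x,a}p(s,x,y)\,\bar\pi(a,b\mid x,\tilde y)\,\big(r_h^\sfA(s,a,\tilde b)+m_{h+1}(s,a,\tilde b)\big).
\]
\item The offer satisfies \eqref{eq:marginal} and meets the target: $u^\sfP(z)\ge t$.
\item The offer is stable: $C(y,b)\ge d(y,y,b)$ and $\sum_bC(y,b)\ge\sum_bd(y,\tilde y,b)$.
\end{enumerate}
Program \eqref{eq:m} has variables $\bar\pi\ge0$, $d$, and $e(y)$. It minimizes $\sum_ye(y)$ subject to constraints 1 and 2 and to $e(y)\ge\sum_bd(y,\tilde y,b)$ for all $y,\tilde y$.

\section{Additional Discussion about Bit Complexity}
\label{app:bits}

In both the original proof and ours, the solutions of the LPs at one step become coefficients at the preceding step, so their binary lengths can grow. No algorithm that outputs an exactly IC, near-optimal policy as binary fractions can avoid this. Related obstructions for infinite horizons were found by \citet{HKM09} and by \citet[Theorem~1]{GM25}; the latter also use an outside option to force exact values.

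\begin{proposition}
For every $n\ge2$ there is an instance with horizon $n+\mathcal{O}(1)$, with $|S|,|A|,|\Omega|=\mathcal{O}(1)$, and with all data in $\{0,\frac12,1\}$, in which every $\frac12$-optimal IC policy uses a probability that is irrational or has denominator at least $2^{2^{n-2}}$.
\end{proposition}

\begin{proof}
Both players see the state and have two actions. We define games $U_j$ and $W_j$ that end with a prize. The games $U_0$ and $W_0$ have prize $1$. In $U_{j+1}$, a fair coin selects $U_j$ or $W_j$. In $W_{j+1}$, the action pair $(1,1)$ leads to $U_j$, the pair $(2,2)$ leads to $W_j$, and the other pairs lead to prize $0$. The index $j$ is determined by the time step, so a constant number of states suffices.

Let one player maximize the prize and the other minimize it. Whichever of them maximizes, the values satisfy
\[
u_{j+1}=\frac{u_j+w_j}{2},\qquad w_{j+1}=\frac{u_jw_j}{u_j+w_j}.
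\]
The only optimal first move in $W_{j+1}$ plays action $1$ with probability $w_j/(u_j+w_j)$. Write $u_j/w_j=\alpha_j/\beta_j$, where $(\alpha_1,\beta_1)=(2,1)$ and $(\alpha_{j+1},\beta_{j+1})=((\alpha_j+\beta_j)^2,\,2\alpha_j\beta_j)$. By induction, $\alpha_j$ and $\beta_j$ are coprime, their sum is odd, and $\alpha_j\ge2^{2^{j-1}}$.

In the first step of the instance, the agent stops or continues. Stopping pays $1$ to the principal and $\frac12$ to him. Continuing pays the principal nothing, and a fair public coin decides whether he is paid the prize of $W_{n+1}$ or one minus that prize. His minimax payoffs in the two cases are $w_{n+1}$ and $1-w_{n+1}$. They average to $\frac12$, so $V^*=1$.

A $\frac12$-optimal IC policy recommends stopping with positive probability. If the agent then disobeys, it must hold him to his minimax payoff in both cases. In the first case, after a truthful report, it must therefore play action $1$ with probability $\beta_n/(\alpha_n+\beta_n)$. This reduced fraction is the sum of two probabilities of the policy, one for each recommendation. If both are rational, one has denominator at least $\sqrt{\alpha_n}\ge2^{2^{n-2}}$.
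\end{proof}

For rational inputs, our algorithm uses polynomially many bit operations if an exponentially small violation of IC is allowed. Round each $m_h(o)$ down, and each $F_h(o,t)$ up, to a multiple of $\xi=2^{-j}$ as it is computed. The lower bound in Lemma~\ref{lem:threat} and all of Lemma~\ref{lem:dominate} are unaffected. The threat now holds the agent to at most $m_h(o)+(H-h)\xi$. The induction for Lemma~\ref{lem:deliver} keeps the principal's bound and gives
\[
V_h^{\sfA,\pi,\perp}(\sigma)\ge u^\sfA(z)-(H-h)\xi,
\qquad
B_h^\pi(\sigma)\le u^\sfA(z)+(H-h)\xi.
\]
So compliance still gives the principal at least $V^*-\epsilon$, and deviating gains the agent at most $2H\xi$. All LP coefficients now have length polynomial in the input length and $j$, so the stored offers can be taken to have a common denominator of polynomial length. The unnormalized weights of the forward pass grow by at most that length per step.

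\end{document}
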